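\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_\omega}
\DeclareMathOperator{\re}{Re}

\title{Secant Corrections Attain the Optimal Complexity\\ for Quadratic Losses with Drifting Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varying curvature is often blamed for the slow training of Physics-Informed Neural Networks (PINNs), and gradient differences have been proposed as a cheap remedy. We determine the cost of this variation in the linearized setting. At each step, an optimizer queries a quadratic loss with a fixed minimizer. The Hessian has spectrum in $[1/Q,1]$ and changes by at most $\delta$ per step in operator norm. For large $Q$, relative accuracy $\varepsilon\le 1/Q$ and unrestricted dimension, the optimal number of gradient evaluations is
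\[
\Theta\Big(\min\big\{Q,\ \sqrt Q+\delta^{1/3}Q+\delta^{2/3}Q^{4/3}\big\}\log\frac1\varepsilon\Big).
\]
The lower bound holds for randomized methods with unlimited memory. The upper bound is attained with a constant number of stored vectors, by adding two nested secant residuals to the gradient input of a momentum method. In contrast, the best time-invariant linear filter of past gradients needs $\Theta(\min\{Q,\sqrt Q+\delta^{1/2}Q^{5/4}\})$ steps per digit. At $\delta=1/Q$, the secant correction therefore lowers the cost from $Q^{3/4}$ to the optimal $Q^{2/3}$.
\end{abstract}

\section{Introduction}
PINNs solve differential equations by minimizing weighted residuals at collocation points~\cite{raissi}. These losses are badly conditioned~\cite{rathore}, and they seldom stay fixed during training. Loss weights are adapted~\cite{wang,mcclenny}, and collocation points are replaced~\cite{wu}. Such changes leave the solution of the equation in place, but they alter the curvature that the optimizer sees.

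An, Si, Ma and Yan~\cite{an} single out rapidly varying curvature as a central obstacle in PINN training. They argue that momentum lags behind the geometry, while gradient differences help to predict it. Their optimizer adds a gated moving average of such differences to the gradient. In their experiments it outperforms Adan~\cite{adan} and ALTO~\cite{alto}, which use fixed coefficients. Their convergence bound, however, uses only the boundedness of the gate and shows no speedup. This leaves two questions. How much does varying curvature cost any optimizer? Can cheap secant information reduce the cost below that of every fixed combination of past gradients?

The two extremes are understood. For a fixed loss with condition number $Q$, order $\sqrt Q$ steps per digit are necessary and sufficient~\cite{ny,nesterov}. When the curvature may change arbitrarily, acceleration is lost. Results of this kind are known for restricted secant inequalities~\cite{guille} and for time-varying networks~\cite{kovalev}. Between the extremes, earlier work treats rare switches of the objective~\cite{rogozin}, networks in which few edges change per step~\cite{metelev}, independently sampled Hessians~\cite{jain}, and moving minimizers~\cite{sahu}. The closest work is that of Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{pt}, who compute the sensitivity of Chebyshev methods to Hessian drift. We know of no matching upper and lower bounds in terms of the speed of the drift.

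We answer both questions for quadratic losses that share a minimizer and whose Hessians change by at most $\delta$ per step. Our contributions are the following.
\begin{itemize}
\item We find the optimal oracle complexity for large $Q$ and high accuracy, up to absolute constants. It has four regimes, with transitions at $\delta=Q^{-3/2}$, $Q^{-1}$ and $Q^{-1/2}$. Beyond the last one, no method improves on the order of gradient descent in high dimension.
\item We find the best rate of time-invariant linear gradient filters. It is polynomially worse than the optimum in the two middle regimes. Nesterov's method attains it, even for non-quadratic strongly convex losses.
\item We give a lightweight correction that attains the optimum. It rests on a dichotomy. If the drift of the gradient is unpredictable, it accumulates slowly and does little harm. If it is predictable, the symmetry of the Hessian turns it into a direction toward the minimizer.
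\end{itemize}
Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:filter} proves the limit for fixed filters and introduces the correction. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound for all methods.

\section{Physics-Informed Losses with Drifting Curvature}\label{sec:model}
Consider a linear equation and a model that is linear in its parameters $\theta\in\R^d$, such as a linearized network. Suppose that $\theta^*$ represents the solution exactly. Each interior, boundary or initial residual then has the form $\ip{j}{\theta-\theta^*}$ for some vector $j$. Whatever weights and points are used at step $k$, the loss is
\begin{equation}\label{eq:loss}
\Ls_k(\theta)=\tfrac12\ip{\theta-\theta^*}{H_k(\theta-\theta^*)}.
\end{equation}
We scale the upper bound on the curvature to one and write $\mu=1/Q$.

\begin{assumption}[Bounded drift]\label{as:drift}
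The matrices $H_k$ are symmetric, $\mu I\preceq H_k\preceq I$, and $\|H_{k+1}-H_k\|\le\delta$ in operator norm.
\end{assumption}

A method knows $Q$ and $\delta$ and starts at $x_0$. At step $k$ it makes one oracle call. It receives either $(\Ls_k(\theta),\nabla\Ls_k(\theta))$ at a point of its choice, or the product of $H_k$ with a vector of its choice. The losses are fixed before the run. Put $R=\|x_0-\theta^*\|$. Let $N^*(Q,\delta,\varepsilon)$ be the least number of steps with which some randomized method returns $\hat\theta$ with $\E\|\hat\theta-\theta^*\|^2\le\varepsilon^2R^2$, on every admissible instance in every dimension. Define
\[
\Psi=\min\big\{Q,\ \sqrt Q+\delta^{1/3}Q+\delta^{2/3}Q^{4/3}\big\},\qquad
\Phi=\min\big\{Q,\ \sqrt Q+\delta^{1/2}Q^{5/4}\big\}.
\]
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{theorem}[Optimal complexity]\label{thm:main}
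There is an absolute constant $Q_0$ such that, under Assumption~\ref{as:drift}, for all $Q\ge Q_0$, $\delta\ge0$ and $0<\varepsilon\le1/Q$,
\[
c\,\Psi\log(1/\varepsilon)\le N^*(Q,\delta,\varepsilon)\le C\,\Psi\log(1/\varepsilon).
\]
The upper bound is attained by a deterministic method that uses only gradients and stores a constant number of vectors.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Steps per digit under Assumption~\ref{as:drift}, up to absolute constants.}
\begin{tabular}{lcc}
\toprule
Drift per step & Best fixed filter ($\Phi$) & Best method ($\Psi$)\\
\midrule
$\delta\le Q^{-3/2}$ & $\sqrt Q$ & $\sqrt Q$\\
$Q^{-3/2}\le\delta\le Q^{-1}$ & $\delta^{1/2}Q^{5/4}$ & $\delta^{1/3}Q$\\
$Q^{-1}\le\delta\le Q^{-1/2}$ & $\delta^{1/2}Q^{5/4}$ & $\delta^{2/3}Q^{4/3}$\\
$\delta\ge Q^{-1/2}$ & $Q$ & $Q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Why a fixed gradient filter is not enough}\label{sec:filter}
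A \emph{fixed filter} is a method of the form
\[
\theta_k=x_0-\sum_{j<k}\phi_{k-j}\,g_j,\qquad g_j=\nabla\Ls_j(\theta_j),
\]
where the real coefficients $\phi_1,\phi_2,\ldots$ depend only on $Q$ and $\delta$. The class contains the heavy-ball method, Nesterov's method with constant momentum, and every constant-gain combination of moving averages of gradients and gradient differences. Adaptive gates and preconditioners lie outside it, but the lower bound in Theorem~\ref{thm:main} covers them.

A filter \emph{has rate $r>0$} if $\|\theta_k-\theta^*\|=O(e^{-rk})$ on every admissible instance. The hidden constant may depend on the instance.

\begin{theorem}[Limit of fixed filters]\label{thm:filter}
Let $Q\ge8$. If a fixed filter has rate $r$ on all instances of dimension at most three that satisfy Assumption~\ref{as:drift}, then $1/r\ge c\,\Phi$.
\end{theorem}

The obstruction is a valley whose floor wobbles. An accelerated filter overshoots across such a valley, and the overshoot pushes it away from the minimizer. The first step of the proof uses the gain-margin mapping of robust control~\cite{kt,ups}.

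\begin{proof}
Number the steps from zero, take $\theta^*=0$, and put $K(z)=\sum_{i\ge1}\phi_iz^i$.

\emph{Constant losses.} On the loss $h\theta^2/2$ with $\theta_0=1$, we have the formal power series identity
\[
(1-z)\sum_k\theta_kz^k=S_h(z):=\frac1{1+hK(z)}.
\]
For every $h\in[\mu,1]$, the function $S_h$ is therefore analytic on $|z|<e^r$, with $S_h(0)=1$ and $S_h(1)=0$. Thus $K$ is meromorphic on this disk, omits $[-1/\mu,-1]$, and has a pole at $1$. It follows that $Y=(1+\mu K)/(1+K)$ is analytic and omits $(-\infty,0]$, with $Y(0)=1$ and $Y(1)=\mu$.

The function $\re\sqrt Y$ is positive and harmonic. Map the disk to the right half-plane by $t=(e^r-z)/(e^r+z)$. A positive harmonic function on this half-plane, divided by $t$, is nonincreasing along the positive axis, by Harnack's inequality. Since $z=e^{-s}$ corresponds to $t=\tanh\frac{r+s}2$, we obtain
\[
\tanh\frac{r+s}2\le\sqrt{Y(e^{-s})}\le\sqrt\mu\,\frac{\tanh((r+s)/2)}{\tanh(r/2)},\qquad s\ge0.
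\]
In particular $\tanh(r/2)\le\sqrt\mu$, so $1/r\ge c\sqrt Q$.

Fix $h\in[2\mu,1/4]$ and define $s>r$ by $\tanh(s/2)=\sqrt h$. The display gives $Y(e^{-r})\le4\mu$ and $Y(e^{-s})\ge h$. The function $S_h=(Y-\mu)/((1-h)Y+h-\mu)$ is increasing in $Y>0$, so
\begin{equation}\label{eq:S}
S_h(e^{-r})\le 6\mu/h,\qquad S_h(e^{-s})\ge1/4.
\end{equation}

\emph{A wobbling valley.} For $(p,\zeta)\in\R\times\mathbb C$ and $0<\sigma\le1$, let
\[
\Ls_k(p,\zeta)=\frac h2\big|\zeta-\sigma e^{ik\nu}p\big|^2+\frac{3\mu}2p^2 .
\]
Since $|\zeta|^2+p^2\le2|\zeta-\sigma e^{ik\nu}p|^2+3p^2$, the Hessian has spectrum in $[\mu,2h+3\mu]\subset[\mu,1]$. Its drift is $h\sigma|1-e^{i\nu}|$, which we require to be at most $\delta$.

Start at $(1,0)$, put $\eta_k=\zeta_k-\sigma e^{ik\nu}p_k$, and denote generating functions by hats. The $\zeta$-gradient is $h\eta_k$, so $\hat\zeta=-hK\hat\eta$ and $\hat\eta(z)=-\sigma S_h(z)\hat p(e^{i\nu}z)$. The $p$-gradient is $3\mu p_k-h\sigma\re(e^{-ik\nu}\eta_k)$. For real $z$, its generating function is $\Lambda\hat p$, where
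\[
\Lambda(z)=3\mu+h\sigma^2\re S_h(e^{-i\nu}z).
\]
Hence $(1-z)\hat p\,(1+K\Lambda)=1$ for small real $z$. Multiplying by $S_h$ gives
\[
(1-z)\,\hat p\,\Big(S_h+\frac{1-S_h}h\Lambda\Big)=S_h,
\]
and this identity extends to $[0,1]$ by analyticity.

Suppose $\Lambda(1)<0$. After decreasing $\sigma$ slightly, we may assume that $\Lambda$ vanishes at none of the finitely many zeros of $S_h$ in $[0,1]$. The last factor on the left equals $1$ at $z=0$ and is negative at $z=1$, so it vanishes somewhere in between. The identity forces $S_h=0$ at that point, and then $\Lambda=0$, a contradiction. Thus $\Lambda(1)\ge0$. For $\delta>0$, the largest admissible $\sigma$ gives
\begin{equation}\label{eq:reS}
\re S_h(e^{i\nu})\ge-\frac{3\mu}h-\frac{6\mu h}{\delta^2}(1-\cos\nu)\qquad\text{for all }\nu.
\end{equation}

\emph{Comparison.} Let $P_t(\nu)=1/(\cosh t-\cos\nu)$. By the Poisson formula, the mean of $P_t\re S_h$ over the unit circle is $S_h(e^{-t})/\sinh t$. The means of $P_t$ and $(1-\cos\nu)P_t$ are $1/\sinh t$ and $1-\tanh(t/2)$. Average~\eqref{eq:reS} against $P_r-P_s\ge0$ and use~\eqref{eq:S}:
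\[
\frac1{4\sinh s}\le\frac{9\mu}{h\sinh r}+\frac{6\mu h^{3/2}}{\delta^2}.
\]
Since $\sinh s\le3\sqrt h$, this implies $1\le108\mu/(r\sqrt h)+72\mu h^2/\delta^2$.

If $\delta\ge24\mu^{3/2}$, take $h=\min\{1/4,\delta/(12\sqrt\mu)\}$ to obtain $1/r\ge Q\sqrt h/216$. Otherwise $\Phi\le C\sqrt Q$. Together with $1/r\ge c\sqrt Q$, this proves the theorem.
\end{proof}

\subsection{Secant residuals as a drift signal}
The following discussion motivates the algorithm and is not used in the proofs. Write $\Delta p_k=p_k-p_{k-1}$ for any sequence. As in~\cite{an}, let $s_k=\Delta\theta_k$ and $y_k=\Delta g_k$. For a fixed quadratic loss, $y_k=Hs_k$. Under drift, the secant residual $y_k-H_{k-1}s_k$ equals $\xi_k=\Delta H_k(\theta_k-\theta^*)$.

Let $a_k$ be a discounted sum of these residuals, with memory of order $1/\gamma$. Momentum with the same memory fails when $a_k$ is large. But the symmetry of $\Delta H_k$ gives
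\[
\ip{\Delta H_k\,a_{k-1}}{\theta_k-\theta^*}=\ip{a_{k-1}}{\xi_k},
\]
and the right side averages to order $\gamma\|a_k\|^2$, up to an error of order $\|\xi_k\|^2$. So whenever the residuals are predictable enough to accumulate, $-\Delta H_ka_{k-1}$ points toward the minimizer on average. This vector is itself a secant residual, now of the sequence $a_k$. The remaining error involves only squared increments, as in gradient-variation bounds for online learning~\cite{chiang}.

\subsection{Drift-corrected optimization framework}
Algorithm~\ref{alg} adds this direction to the gradient input of Nesterov's method. One cycle makes four oracle calls, and the loss may change between them. In cycle $k$ we write $(B_k,B_k',B_k'',B_k''')=(H_{4k-3},H_{4k-2},H_{4k-1},H_{4k})$. Section~\ref{sec:upper} also shows how to replace the three Hessian-vector products by gradients.

\begin{algorithm}[ht]
\caption{Drift-Corrected Momentum}\label{alg}
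\begin{algorithmic}[1]
\STATE {\bfseries Input:} starting point $x_0$, friction $\gamma\in(0,1]$, number of cycles $N$
\STATE Set $\beta=1-\gamma$, $\rho=\gamma/3$, $\alpha=54/\gamma^3$, and $v_0=a_0=b_0=0$
\FOR{$k=1$ {\bfseries to} $N$}
\STATE $\theta_k=x_{k-1}+\beta v_{k-1}$, \quad $g_k=\nabla\Ls_{4k-3}(\theta_k)$
\STATE $s_k=\theta_k-\theta_{k-1}$, \quad $y_k=g_k-g_{k-1}$ \quad (with $s_1=y_1=0$)
\STATE $\xi_k=y_k-B_k's_k$
\STATE $a_k=(1-\rho)a_{k-1}+\xi_k$, \quad $b_k=B_k''a_k$
\STATE $c_k=\alpha\big(b_k-b_{k-1}-B_k'''(a_k-a_{k-1})\big)$
\STATE $\tilde g_k=g_k+c_k$, \quad $v_k=\beta v_{k-1}-\tilde g_k$, \quad $x_k=x_{k-1}+v_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of Drift-Corrected Momentum}\label{sec:upper}
Take $\theta^*=0$. We first study the recursion
\begin{equation}\label{eq:rec}
\theta_k=x_{k-1}+\beta v_{k-1},\quad \tilde g_k=\nabla f_k(\theta_k)+c_k,\quad v_k=\beta v_{k-1}-\tilde g_k,\quad x_k=x_{k-1}+v_k,
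\end{equation}
with $v_0=0$ and arbitrary vectors $c_k$. The functions $f_k$ need not be quadratic.

\begin{assumption}[Common minimizer]\label{as:convex}
Each $f_k$ is $\mu$-strongly convex, has a $1$-Lipschitz gradient, and attains its minimum value $0$ at the origin.
\end{assumption}

Let $\sqrt\mu\le\gamma\le1$, $\beta=1-\gamma$, $\rho=\gamma/3$ and $\omega=1+\mu/(16\gamma)$. We measure energy with a moving average of the losses, and record the resulting gradient mismatch:
\[
F_0=f_1,\qquad F_k=(1-\rho)F_{k-1}+\rho f_k,\qquad m_k=\nabla f_k(\theta_k)-\nabla F_{k-1}(\theta_k).
\]
For sequences, put $\ip{p}{p'}_\omega=\sum_{k=0}^N\omega^k\ip{p_k}{p'_k}$, with norm $\wn{\cdot}$. Sequences that start at $k=1$ are extended by zero. A delay by one step multiplies this norm by at most $\sqrt\omega$. Moreover, $\omega(1-\rho)\le1$ and $\sqrt\omega(1-\rho)\le1-\rho/2$.

\begin{lemma}[Energy estimate]\label{lem:energy}
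Under Assumption~\ref{as:convex}, the recursion~\eqref{eq:rec} satisfies
\begin{equation}\label{eq:energy}
\mu\omega^N\|x_N\|^2+\frac{\gamma\mu}8\wn x^2+\frac\gamma4\wn v^2\le2R^2-2\ip{c+m}{v}_\omega-\gamma\ip cx_\omega .
\end{equation}
\end{lemma}

\begin{proof}
We have $x_k=\theta_k-\tilde g_k$. For every convex $F$ with $1$-Lipschitz gradient and every point $y$,
\begin{equation}\label{eq:three}
F(x_k)\le F(y)+\ip{\nabla F(\theta_k)}{x_k-y}+\tfrac12\|\tilde g_k\|^2 .
\end{equation}
Put
\[
K_k=\tfrac12\|v_k\|^2-\tfrac12\beta^2\|v_{k-1}\|^2=-\ip{\tilde g_k}{v_k}-\tfrac12\|\tilde g_k\|^2.
\]
The definition of $F_k$ gives $F_{k-1}\ge(1+\rho)F_k-\frac\gamma2f_k$. Thus~\eqref{eq:three}, with $F=F_{k-1}$ and $y=x_{k-1}$, yields
\begin{equation}\label{eq:e1}
(1+\rho)F_k(x_k)-F_{k-1}(x_{k-1})\le\tfrac\gamma2f_k(x_k)-K_k-\ip{c_k+m_k}{v_k}.
\end{equation}
The vector $u_k=\gamma x_k+\beta v_k$ satisfies $\Delta u_k=-\tilde g_k$. Using~\eqref{eq:three} with $F=f_k$ and $y=0$, we get
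\begin{align}
\tfrac12\|u_k\|^2-\tfrac12\|u_{k-1}\|^2&=\beta K_k-\gamma\big(\ip{\tilde g_k}{x_k}+\tfrac12\|\tilde g_k\|^2\big)\notag\\
&\le\beta K_k-\gamma f_k(x_k)-\gamma\ip{c_k}{x_k}.\label{eq:e2}
\end{align}
Define
\[
V_k=2F_k(x_k)+\tfrac12(2-\beta)\beta^2\|v_k\|^2+\tfrac12\|u_k\|^2,\qquad D_k=F_k(x_k)+\|v_k\|^2 .
\]
Add twice~\eqref{eq:e1} to~\eqref{eq:e2}. Since $(2-\beta)(1-\beta^2)\ge\gamma$,
\[
V_k-V_{k-1}\le-\tfrac\gamma2D_k-2\ip{c_k+m_k}{v_k}-\gamma\ip{c_k}{x_k}.
\]
Strong convexity gives $\mu\|x_k\|^2\le V_k\le(4\gamma^2/\mu)D_k$, so $(\omega-1)V_k\le\frac\gamma4D_k$. Multiply by $\omega^k$ and sum:
\[
\omega^NV_N+\frac\gamma4\sum_{k=0}^N\omega^kD_k\le V_0+\frac\gamma2D_0-2\ip{c+m}v_\omega-\gamma\ip cx_\omega .
\]
Finally, $V_0+\frac\gamma2D_0\le2R^2$ and $D_k\ge\frac\mu2\|x_k\|^2+\|v_k\|^2$.
\end{proof}

The lemma already shows that Theorem~\ref{thm:filter} is sharp.

\begin{theorem}[Convergence without correction]\label{thm:plain}
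Suppose that Assumption~\ref{as:convex} holds and that $\|\nabla f_{k+1}(\theta)-\nabla f_k(\theta)\|\le\delta\|\theta\|$ for all $k$ and $\theta$. Let $c_k=0$ and $\gamma=\max\{\sqrt\mu,\,7\delta^{1/2}\mu^{-1/4}\}$. If $\gamma\le1$, then $\|x_N\|^2\le2Q\omega^{-N}R^2$.
\end{theorem}

\begin{proof}
The function $F_{k-1}$ is an average of the $f_j$ with mean lag $k-j$ at most $1/\rho$. Hence $\|m_k\|\le3\delta\|\theta_k\|/\gamma$. Also $\wn\theta^2\le3(\wn x^2+\wn v^2)$, so
\[
2|\ip mv_\omega|\le\frac\gamma8\wn v^2+\frac{216\,\delta^2}{\gamma^3}\big(\wn x^2+\wn v^2\big).
\]
The last coefficient is at most $\gamma\mu/8$. These terms are therefore absorbed by the left side of~\eqref{eq:energy}.
\end{proof}

If this value of $\gamma$ exceeds one, we use gradient descent with unit step. It contracts the distance by $1-\mu$ under any drift. In both cases we obtain a fixed filter with $1/r\le C\Phi$. We now turn to the corrected method.

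\begin{theorem}[Convergence with correction]\label{thm:upper}
There is an absolute constant $\tau\in(0,1)$ with the following property. Let the quadratic losses~\eqref{eq:loss} satisfy Assumption~\ref{as:drift}, and suppose that
\begin{equation}\label{eq:cond}
\sqrt\mu\le\gamma\le1,\qquad 8\delta\le\tau\min\big\{\gamma^3,\ \sqrt\mu\,\gamma^{3/2}\big\}.
\end{equation}
Then Algorithm~\ref{alg} satisfies, for every $N$,
\[
\|x_N-\theta^*\|^2\le4Q\Big(1+\frac{\mu}{16\gamma}\Big)^{-N}R^2.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:energy} with $f_k(\theta)=\frac12\ip\theta{B_k\theta}$, and set $B_0=B_1$. All Hessians in two consecutive cycles are within $\bar\delta=8\delta$ of each other. The constants $C$ below do not depend on $\tau$. Define $P\ge0$ by
\[
P^2=\gamma\mu\wn x^2+\gamma\wn v^2+\gamma^{-1}\wn a^2 .
\]
By~\eqref{eq:cond},
\begin{equation}\label{eq:sizes}
\wn v\le\gamma^{-1/2}P,\qquad\wn a\le\gamma^{1/2}P,\qquad\bar\delta\wn x\le\tau\gamma P,\qquad\bar\delta\wn v\le\tau\gamma^{5/2}P.
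\end{equation}

\emph{The first residual.} We have
\[
\xi_k=\Delta B_k\theta_k+(B_{k-1}-B_k')s_k.
\]
Also $\theta_k-x_k=\beta v_{k-1}-v_k$, and $s_k=(1+\beta)v_{k-1}-\beta v_{k-2}$ for $k\ge2$. Together with $\Delta a_k=\xi_k-\rho a_{k-1}$, these identities give
\begin{equation}\label{eq:xi}
\wn{\xi-(\Delta B)x}\le C\tau\gamma^{5/2}P,\qquad\wn\xi\le C\tau\gamma P,\qquad\wn{\Delta a}\le C\gamma P.
\end{equation}
Write $m_k=M_k\theta_k$, where $M_0=0$ and $M_k=(1-\rho)M_{k-1}+\Delta B_k$. Then $\|M_k\|\le\bar\delta/\rho$, and
\[
m_k-a_k=(1-\rho)(m_{k-1}-a_{k-1})+\big((1-\rho)M_{k-1}-B_{k-1}+B_k'\big)s_k.
\]
Taking weighted norms gives $\wn{m-a}\le2\bar\delta\rho^{-2}\wn s\le C\tau\gamma^{1/2}P$. Consequently,
\begin{equation}\label{eq:mv}
2|\ip mv_\omega|\le\frac\gamma8\wn v^2+\frac8\gamma\wn a^2+C\tau P^2 .
\end{equation}

\emph{The second residual.} Put $e_k=(B_k''-B_k)a_k$ and $e_0=0$, so that $\|e_k\|\le\bar\delta\|a_k\|$. Then
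\begin{equation}\label{eq:c}
c_k/\alpha=\Delta B_k\,a_{k-1}+\Delta e_k+(B_k-B_k''')\Delta a_k.
\end{equation}
Thus $\wn c\le C\alpha\bar\delta\wn a\le C\tau\gamma^{1/2}P$, and
\begin{equation}\label{eq:cv}
|\ip cv_\omega|\le C\tau P^2 .
\end{equation}
It remains to pair the three terms of~\eqref{eq:c} with $x$.

For the first term, square the recursion for $a_k$:
\[
2(1-\rho)\ip{a_{k-1}}{\xi_k}=\|a_k\|^2-(1-\rho)^2\|a_{k-1}\|^2-\|\xi_k\|^2 .
\]
Since $1-\omega(1-\rho)^2\ge\rho$, the weighted sum of the right side is at least $\frac12\omega^N\|a_N\|^2+\rho\wn a^2-\wn\xi^2$. The symmetry of $\Delta B_k$ and~\eqref{eq:xi} now give
\[
\sum_{k=1}^N\omega^k\ip{\Delta B_ka_{k-1}}{x_k}\ge\frac14\omega^N\|a_N\|^2+\frac\gamma6\wn a^2-C\tau\gamma^2P^2.
\]
For the second term, sum by parts and use $\omega-1\le\gamma$ and~\eqref{eq:sizes}:
\begin{align*}
\ip{\Delta e}x_\omega&=\omega^N\ip{e_N}{x_N}-\sum_{k=1}^{N-1}\omega^k\ip{e_k}{v_{k+1}+(\omega-1)x_{k+1}}\\
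&\ge-\omega^N\Big(\frac14\|a_N\|^2+\bar\delta^2\|x_N\|^2\Big)-C\tau\gamma^2P^2 .
\end{align*}
The third term contributes at most $\bar\delta\wn{\Delta a}\wn x\le C\tau\gamma^2P^2$ in absolute value. Add the three estimates and multiply by $\gamma\alpha=54/\gamma^2$. Since $\bar\delta^2/\gamma^2\le\tau^2\mu$,
\begin{equation}\label{eq:cx}
\gamma\ip cx_\omega\ge\frac9\gamma\wn a^2-54\tau^2\mu\omega^N\|x_N\|^2-C\tau P^2 .
\end{equation}

\emph{Absorption.} Substitute~\eqref{eq:mv}, \eqref{eq:cv} and~\eqref{eq:cx} into~\eqref{eq:energy}:
\[
(1-54\tau^2)\,\mu\omega^N\|x_N\|^2+\tfrac18P^2\le2R^2+C\tau P^2.
\]
Choose $\tau$ so that $C\tau\le1/8$ and $54\tau^2\le1/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\gamma=C\max\{\sqrt\mu,\delta^{1/3},\delta^{2/3}\mu^{-1/3}\}$ with $C$ large. If $\gamma>1$, then $Q=O(\Psi)$ and gradient descent suffices. Otherwise~\eqref{eq:cond} holds, and Theorem~\ref{thm:upper} gives error at most $\varepsilon R/2$ after
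\[
N=O\big(\gamma Q\log(Q/\varepsilon)\big)=O\big(\Psi\log(1/\varepsilon)\big)
\]
cycles.

To use gradients only, replace each product $H_jp$ in cycle $k$ by
\[
\frac{\nabla\Ls_j(\theta_k+Mp)-g_k}{M}=H_jp+\frac{(H_j-B_k)(\theta_k-\theta^*)}M ,
\]
where $M\ge1$ is a scalar. The iteration is a linear recursion whose coefficients are bounded in terms of $Q$ alone. The replacement therefore moves the output by at most $C(Q,N)R/M$, uniformly over instances and dimensions. For large $M$ this is at most $\varepsilon R/2$.
\end{proof}

\begin{remark}[Unknown drift]
The value of $\delta$ is not needed. Start with $\gamma=\sqrt\mu$ and run blocks of $O(\gamma Q\log Q)$ steps, long enough to reduce the distance by a factor $2Q^2$ when~\eqref{eq:cond} holds. Accept a block if its final gradient norm is smaller than the last accepted one by a factor $2Q$. Otherwise return to its starting point and double $\gamma$, using gradient descent once $\gamma>1$.

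Every loss satisfies $\mu\|\theta-\theta^*\|\le\|\nabla\Ls_k(\theta)\|\le\|\theta-\theta^*\|$, so a block with admissible $\gamma$ is always accepted. The rejected lengths form a geometric series, and $O(\log(1/\varepsilon)/\log Q)$ accepted blocks suffice. The total remains $O(\Psi\log(1/\varepsilon))$ for $\varepsilon\le1/Q$.
\end{remark}

\section{Lower Bound for All Methods}\label{sec:lower}
The classical hard quadratic reveals one coordinate per step~\cite{ny,nesterov}. We add a rank-one term that stays just ahead of the revealed coordinates. This lets the minimizer decay much more slowly along the chain. Let $E_i\subset\R^J$ be the span of the first $i$ coordinate vectors.

\begin{lemma}[A moving chain]\label{lem:chain}
Let $Q\ge Q_0$, $\delta\ge0$ and $N\ge1$. There are a real number $n\ge\max\{1,c\Psi\}$, integers $1\le i_0\le2n$ and $J\ge i_0+N+1+n$, and $J\times J$ matrices $H_1,\ldots,H_N$ satisfying Assumption~\ref{as:drift}, such that the vector $x^*=(e^{-j/n})_{j=1}^J$ obeys
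\begin{equation}\label{eq:chain}
H_kE_{i_0+k-1}\subset E_{i_0+k},\qquad H_kx^*\in E_{i_0+k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be an integer with $1\le T\le n$. Both parameters are chosen at the end. Put
\[
q=e^{-1/n},\qquad\lambda=\frac1{5T^2},\qquad i_0=2T,\qquad J=N+4T+2\lceil n\rceil.
\]
At step $k$ the frontier is $i=i_0+k-1$. We use one of two weight profiles:
\[
\text{(I)}\quad d_j=1,\qquad\qquad\text{(II)}\quad d_j=\min\{1,|j-i|/T\}.
\]
Let $(Gx)_j=x_{j+1}-qx_j$ for $j<J$. Let $p_j=d_jq^j$ for $j>i$ and $p_j=0$ otherwise. With $W=\ip p{x^*}$, define
\[
H_k=\frac15G^\top G+\lambda\Big(\operatorname{diag}(d)-\frac{pp^\top}W\Big).
\]
Since $Gx^*=0$ and $p\perp E_i$, condition~\eqref{eq:chain} holds. Since $\|G\|\le2$, we have $H_k\preceq I$. Summing geometric series gives
\begin{equation}\label{eq:W}
c\,nq^{2i}\le W\le\sum_{j>i}q^{2j}\le nq^{2i}.
\end{equation}

\emph{Strong convexity.} Write $x_j=q^jw_j$ and $\bar w=\ip px/W$. Then $\mathcal E=\ip x{H_kx}$ equals
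\[
\frac15\sum_{j<J}q^{2j+2}(w_{j+1}-w_j)^2+\lambda\sum_{j\le i}d_jq^{2j}w_j^2+\lambda\sum_{j>i}d_jq^{2j}(w_j-\bar w)^2.
\]
On $\mathcal I=\{i-2T+1,\ldots,i+2T\}$, the ratio $q^{2j}/q^{2i}$ lies in $[e^{-4},e^4]$. By the first sum and Cauchy--Schwarz, $(w_j-w_{j'})^2\le CTq^{-2i}\mathcal E$ for all $j,j'\in\mathcal I$.

Both profiles equal one when $|j-i|\ge T$. By the second sum, one of the first $T$ sites of $\mathcal I$ has $w_j^2\le CTq^{-2i}\mathcal E$. By the third sum, one of the last $T$ sites has $(w_j-\bar w)^2\le CTq^{-2i}\mathcal E$. Therefore
\[
\bar w^2+\max_{j\in\mathcal I}w_j^2\le CTq^{-2i}\mathcal E.
\]
Split $\|x\|^2$ into the sites before, in and after $\mathcal I$, and use~\eqref{eq:W}:
\[
\|x\|^2\le CT^2\mathcal E+2\bar w^2\,nq^{2i}\le C_0nT\mathcal E,
\]
where $C_0$ is absolute. We set $n=Q/(C_0T)$, so that $H_k\succeq\mu I$. The requirement $T\le n$ becomes $T\le\sqrt{Q/C_0}$.

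\emph{Drift.} Let $p'$ and $W'$ correspond to the frontier $i+1$. The vectors $p/\sqrt W$ and $p'/\sqrt{W'}$ have norm at most one, so
\[
\Big\|\frac{p'p'^\top}{W'}-\frac{pp^\top}W\Big\|\le2\frac{\|p'-p\|}{\sqrt W}+2\frac{|W'-W|}W.
\]
For both profiles, $|W'-W|\le q^{2i}$. For (I), the diagonal is constant and $\|p'-p\|\le q^i$, so the drift is at most $C\lambda/\sqrt n$. For (II), the weights move by at most $1/T$ and $\|p'-p\|\le q^i/\sqrt T$, so the drift is at most $C\lambda/T$. With the better profile, the drift is at most
\[
C_1\min\big\{Q^{-1/2}T^{-3/2},\ T^{-3}\big\}
\]
for an absolute constant $C_1$.

\emph{Parameters.} For $\delta>0$, let $T$ be the least positive integer that makes this bound at most $\delta$. Then
\[
Q/T\ge c\min\big\{Q,\ \delta^{1/3}Q+\delta^{2/3}Q^{4/3}\big\}.
\]
If $T\le\sqrt{Q/C_0}$, then also $n\ge\sqrt{Q/C_0}$, and hence $n\ge c\Psi$.

If $T>\sqrt{Q/C_0}$ or $\delta=0$, then $\Psi\le C\sqrt Q$ and the classical static chain suffices. Take $n=\sqrt{Q/5}\ge2$, $q=e^{-1/n}$, $i_0=1$ and $J=N+2+\lceil n\rceil$. Let $5H_k$ be tridiagonal with off-diagonal entries $-1$ and diagonal entries $q+1/q$, except for a last diagonal entry $1/q$. Then $H_kx^*\in E_1$. Since $q+1/q-2\ge n^{-2}$, Gershgorin's theorem places the spectrum in $[\mu,1]$.
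\end{proof}

A randomized method could probe the hidden coordinates directly. We prevent this by placing the instance among many copies and rotating it. Turning adaptive queries into Gaussian ones by rotation invariance follows Chewi et al.~\cite{chewi}.

\begin{lemma}[Random rotation]\label{lem:rot}
Take the data of Lemma~\ref{lem:chain}. For every randomized method that starts at $0$ and makes $N$ oracle calls, there is an admissible instance of dimension $3(N+1)J^2$, with $\|\theta^*\|=\|x^*\|$, on which
\[
\E\|\hat\theta-\theta^*\|^2\ge\frac12\sum_{j>i_0+N+1}(x_j^*)^2 .
\]
\end{lemma}

\begin{proof}
Put $m=3(N+1)J$ and identify the parameter space with the $J\times m$ matrices. Let $H_k$ act by left multiplication. Fix a unit vector $f\in\R^m$ and put $X^*=x^*f^\top$. For a Haar-distributed orthogonal map $U$ of this space, take the Hessians $UH_kU^\top$ and the minimizer $\theta^*=UX^*$. Fix the random seed of the method, and treat its output as query $N+1$.

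We give the method extra information. After query $k$ it knows a subspace $\mathcal W_k\subset\R^m$ of dimension at most $kJ$, with $\mathcal W_0=\{0\}$, and the restriction of $U$ to
\[
\mathcal V_k=E_{i_0+k}\otimes f+\R^J\otimes\mathcal W_k .
\]
Conditionally on this information, $U$ is uniform among the orthogonal maps with that restriction. This property persists whenever we reveal the image or the preimage of a known vector.

Given query $\theta_k$, reveal $U^\top\theta_k$. If its component in $\mathcal V_{k-1}^\perp$ is zero, put $\mathcal W_k=\mathcal W_{k-1}$. Otherwise this component has a uniform direction, so it is a multiple of a standard Gaussian matrix $\Gamma$ in $\mathcal V_{k-1}^\perp$. In that case, add the row space of $\Gamma$ to $\mathcal W_{k-1}$ to obtain $\mathcal W_k$. Then reveal $U$ on $\mathcal V_k$.

By construction $U^\top\theta_k\in\mathcal V_k$. For $k\le N$, condition~\eqref{eq:chain} shows that $H_kU^\top\theta_k$ and $H_kX^*$ also lie in $\mathcal V_k$. The revealed information therefore determines the value, the gradient and the Hessian-vector product.

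Let $f_k$ be the projection of $f$ onto $\mathcal W_k^\perp$. The rows of $\Gamma$ are independent. The first $i_0+k-1$ of them are orthogonal to $\mathcal W_{k-1}$ and to $f$, and the others are standard Gaussian in $\mathcal W_{k-1}^\perp$. Condition on the first group, with span $\mathcal S$. The space $(\mathcal W_{k-1}+\mathcal S)^\perp$ contains $f_{k-1}$ and has dimension at least $2(N+1)J$. The projections of the other rows onto this space span a uniformly distributed subspace of dimension at most $J$. Hence
\[
\E\|f_k\|^2\ge\E\|f_{k-1}\|^2-\frac1{2(N+1)},\qquad\text{so}\qquad\E\|f_{N+1}\|^2\ge\frac12.
\]

Finally, $U^\top\hat\theta\in\mathcal V_{N+1}$, and the projection onto $E_{i_0+N+1}^\perp\otimes\mathcal W_{N+1}^\perp$ annihilates $\mathcal V_{N+1}$. Therefore
\[
\|\hat\theta-\theta^*\|^2\ge\|f_{N+1}\|^2\sum_{j>i_0+N+1}(x_j^*)^2.
\]
Average over $U$ and the seed, and choose a $U$ for which the expected error is at least this average.
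\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We have $\|x^*\|^2\le n$. Since $i_0\le2n$ and $J\ge i_0+N+1+n$, the sum in Lemma~\ref{lem:rot} is at least $c\,ne^{-2N/n}$. Accuracy $\varepsilon$ therefore requires $N\ge n\log(c/\varepsilon)$. As $n\ge c\Psi$ and $\varepsilon\le1/Q_0$, this gives $N\ge c\Psi\log(1/\varepsilon)$ when $Q_0$ is large enough.
\end{proof}

\section{Conclusion}
For quadratic losses with a common minimizer, we determined how the speed of curvature drift sets the dimension-free cost of high-accuracy optimization. Full acceleration survives up to $\delta$ of order $Q^{-3/2}$, and none survives beyond order $Q^{-1/2}$. Between these thresholds, fixed gradient filters are suboptimal, and a secant correction with constant vector memory is optimal. In this model, that confirms the view of~\cite{an} that gradient differences carry information which momentum fails to use. Our correction differs from their gate, for which we prove no upper bound.

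The results are worst-case statements in exact arithmetic. The general lower bound needs high dimension, the constants are not optimized, and we report no experiments on networks. The correction also relies on the symmetry identity for quadratics. For the non-quadratic losses of Theorem~\ref{thm:plain}, our bounds place the optimal cost per digit between $c\Psi$ and $C\Phi$, and its exact order remains open.

\end{document}
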